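# A Stackelberg Game of Backward Stochastic Differential Equations with Noisy Observation: Lower Bounds on the Follower's Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much the follower must remember in a scalar linear-quadratic Stackelberg game of backward stochastic differential equations (BSDEs). The leader has full information, and the follower observes a Brownian signal in white noise. The generator and the costs do not involve the martingale integrands, the running state weights are positive, and the terminal value is a function of the terminal signal. Although the signal has a one-dimensional Kalman–Bucy filter, the follower's equilibrium control has a smooth finite-dimensional filter if and only if this function is a polynomial. For a lognormal terminal value, every statistic of the past from which the follower can continue his equilibrium play determines his whole observation history. In that case, the number of bits that he must keep at a fixed time, besides the Kalman estimate, in an $\varepsilon$-equilibrium has the exact order $\log^2(1/\varepsilon)/\log\log(1/\varepsilon)$. The conclusions for the lognormal case also hold in a two-dimensional game with constant coefficients and a deterministic terminal value. Thus a finite-dimensional state estimate feedback, of the kind given by Zheng and Shi, does not in general exist under noisy observation.

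## 1 Introduction

In a Stackelberg game the leader commits to a strategy, knowing that the follower will reply optimally. For linear-quadratic (LQ) models with partial information, the usual goal is a *state estimate feedback*. This is a finite system of filtering equations, with gains given by Riccati equations, whose output is the equilibrium control. It allows a player to replace everything he has observed by finitely many numbers.

For forward systems, Yong [20] treated the LQ leader-follower game with complete information, and Shi et al. [16] allowed the follower to know less than the leader. Zheng and Shi [22] considered a follower with a noisy observation of the state. Li et al. [11] obtained a feedback built from Kalman–Bucy filters for a Gaussian game with nested observations.

For backward systems, Lim and Zhou [12] solved the LQ control problem, and Huang et al. [6] proved a maximum principle under partial information. Wang et al. [18] and Li et al. [10] gave explicit optimal controls when the controller sees one component of the Brownian motion. Wang et al. [19] studied a linear forward-backward system with a noisy observation. In discrete time, Svensson and Woodford [17] showed that estimation and control do not separate when forward-looking variables are set by better informed agents. Their linear Gaussian solution is nevertheless finite-dimensional.

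Our starting point is the Stackelberg game of BSDEs of Zheng and Shi [21]. In its LQ version the leader sees two Brownian motions $W,\widetilde W$, the follower sees $W$, and the equilibrium is written as a state estimate feedback. The extension to noisy observations is left open there. We replace the follower's observation by
$$Y_t=h\int_0^t\widetilde W_s\,ds+W_t,\qquad h>0. \tag{1.1}$$
The information is still nested, Gaussian and independent of the controls, and $h=0$ gives the information structure of [21].

The closest work on dimension comes from filtering theory. Marcus and Willsky [13] constructed finite-dimensional filters for certain polynomial functionals of a linear Gaussian signal, and the positive half of Theorem 4.1 below is in that spirit. Hazewinkel et al. [5] and Chaleyat-Maurel and Michel [2] proved the nonexistence of finite-dimensional filters for nonlinear models, and Ocone [15] approached this question by Malliavin calculus. Recently, Emerson [4] gave a rank obstruction for quantum filters, and Kutay et al. [9] gave lower bounds for finite-memory control of partially observed Markov decision processes. The filtering results concern a prescribed statistic of a prescribed signal. Here the conditional law of the signal is Gaussian, and the quantity to be estimated is an adjoint process that depends on the equilibrium itself. We know of no earlier lower bound on the memory of an LQ game of BSDEs.

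We consider the scalar game (2.1)–(2.2) under assumption **(L)**, with terminal value $\xi=g(\widetilde W_T)$. There is no smallness condition on $h$, on the horizon or on the weights. The contributions are the following.

1. The follower's equilibrium control has a smooth finite-dimensional filter exactly when $g$ is a polynomial. The required dimension is unbounded even among polynomials. See Theorem 4.1.
2. For exponential $g$, the only sufficient memory is the entire observation history. No regularity is imposed on the memory. See Theorem 4.2.
3. For exponential $g$, we prove matching upper and lower bounds, up to constant factors, on the number of bits kept at a fixed time in an $\varepsilon$-equilibrium. See Theorem 4.3.
4. The same obstructions occur in a two-dimensional game from the LQ class of [21], with constant coefficients and deterministic $\xi$. See Theorem 5.1.

Section 2 formulates the game and the notions of memory. Section 3 represents the follower's equilibrium control by an infinite system of filters. Section 4 proves the three main theorems. Section 5 gives a pension fund example and the example with deterministic data. Section 6 lists the remaining questions.

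## 2 Problem Formulation

Fix $T>0$ and $h>0$. Let $W,\widetilde W$ be independent one-dimensional Brownian motions with filtration $\mathcal F_t$, and write $X=\widetilde W$ for the signal. Let $\mathcal G_t$ be the filtration of the process $Y$ in (1.1), and put
$$\mathcal G_{\tau,t}=\sigma(Y_s-Y_\tau:\tau\le s\le t),\qquad \hat u_t=\mathbb E[u_t|\mathcal G_t].$$
All $\sigma$-algebras are completed. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\|u\|^2=\mathbb E\int_0^T|u_t|^2dt$. The letters $c,C$ denote positive constants that may change from line to line.

The follower chooses $v_1\in\mathcal U_1=L^2_{\mathcal G}(0,T;\mathbb R)$, and the leader chooses $v_2\in\mathcal U_2=L^2_{\mathcal F}(0,T;\mathbb R)$. As in [21], the controls are open-loop. The state equation is
$$-dy=(Ay+B_1v_1+B_2v_2)\,dt-z\,dW-\tilde z\,d\widetilde W,\qquad y_T=\xi=g(X_T)\in L^2(\Omega), \tag{2.1}$$
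and the costs are
$$J_i(v_1,v_2)=\frac12\mathbb E\Big[\int_0^T(Q_iy^2+R_iv_i^2)\,dt+G_iy_0^2\Big],\qquad i=1,2. \tag{2.2}$$

**(L)** *The functions $A,B_i,R_i$ are deterministic and smooth on $[0,T]$, $B_1$ has no zero, and $R_i>0$. The weights $Q_i>0$ and $G_i\ge0$ are constants.*

Let $\Gamma(v_2)$ be the minimizer of $J_1(\cdot,v_2)$, and set $\widetilde J_2(v_2)=J_2(\Gamma(v_2),v_2)$.

**Definition 2.1.** A pair $(v_1,v_2)$ is an *$\varepsilon$-equilibrium* if
$$J_1(v_1,v_2)\le\inf J_1(\cdot,v_2)+\varepsilon,\qquad \widetilde J_2(v_2)\le\inf\widetilde J_2+\varepsilon.$$
For $\varepsilon=0$ it is an *equilibrium*, denoted by $(\bar v_1,\bar v_2)$.

**Definition 2.2.** A control $v\in\mathcal U_1$ has a *filter of dimension $d$* if, on $(0,T)$,
$$v(t)=F(t,\zeta_t),\qquad d\zeta_t=\mathsf b_t\,dt+\Sigma(t,\zeta_t)\,dY_t.$$
Here $\zeta$ is continuous, $\mathcal G_t$-adapted and $\mathbb R^d$-valued, $F$ and $\Sigma$ are smooth on $(0,T)\times\mathbb R^d$, and $\mathsf b$ is any adapted, locally integrable process.

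This covers every finite system of linear filtering equations with smooth gains. Smooth functions of $(t,\hat X_t)$ may enter as inputs, since $\hat X$ can be included in $\zeta$.

**Definition 2.3.** Let $0<\tau<\tau'\le T$. A $\sigma$-algebra $\mathcal M\subseteq\mathcal G_\tau$ is a *memory* for $v\in\mathcal U_1$ on $(\tau,\tau')$ if $v(t)$ is $\mathcal M\vee\mathcal G_{\tau,t}$-measurable for a.e. $t\in(\tau,\tau')$.

The control *keeps $b$ bits at time $\tau$* if $\sigma(\hat X_\tau,\mu)$ is a memory on $(\tau,T)$ for some $\mathcal G_\tau$-measurable $\mu$ with at most $2^b$ values. We denote by $b_\tau(\varepsilon)$ the least integer $b$ for which the follower keeps $b$ bits at time $\tau$ in some $\varepsilon$-equilibrium.

Thus the Kalman estimate is kept exactly and at no charge, and the past is compressed only once.

## 3 The General Problem

In this section $g$ is arbitrary. Replacing $y_t$ by $y_t\exp(-\int_t^TA)$ makes $A=0$ and multiplies $Q_1,Q_2$ by the same positive function. After multiplying $J_2$ by a constant, we may therefore assume
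$$A=0,\qquad Q_1=Q_2=Q(t)>0.$$
These changes preserve the equilibrium and affect only the constants in Theorem 3.1. Put $b_i=B_i^2/R_i$ and $\eta_t=\mathbb E[\xi|\mathcal F_t]$.

### 3.1 Optimization for the Follower

On $L^2_{\mathcal F}(0,T;\mathbb R)$ define
$$(Ku)_t=\mathbb E\Big[\int_t^Tu_s\,ds\Big|\mathcal F_t\Big],\qquad (\mathcal N_iu)_t=G_i(Ku)_0+\int_0^tQ\,Ku\,ds,\qquad \mathsf Bu=b_1\hat u.$$
The operators $\mathcal N_i$ and $\mathsf B$ are bounded, self-adjoint and nonnegative. Let $u=B_1v_1+B_2v_2$ and $\mathsf n_i(t)=G_i\eta_0+\int_0^tQ\eta\,ds$. Then $y=\eta+Ku$, and
$$J_i=\tfrac12\langle\mathcal N_iu,u\rangle+\langle\mathsf n_i,u\rangle+\tfrac12\langle R_iv_i,v_i\rangle+\text{const}.$$
Hence the follower has a unique best response, characterized by
$$v_1=-R_1^{-1}B_1\hat x,\qquad x_t=(\mathcal N_1u+\mathsf n_1)_t=G_1y_0+\int_0^tQy\,ds. \tag{3.1}$$
The operator $I+\mathsf B\mathcal N_1$ is invertible, because $I+\mathsf B^{1/2}\mathcal N_1\mathsf B^{1/2}$ is. Under the best response,
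$$u=(I+\mathsf B\mathcal N_1)^{-1}(B_2v_2-\mathsf B\mathsf n_1).$$
In particular, $\Gamma$ is affine and Lipschitz.

### 3.2 Optimization for the Leader

The functional $\widetilde J_2$ is quadratic and uniformly convex. Its minimizer satisfies
$$\bar v_2=-R_2^{-1}B_2w,\qquad w=(I+\mathcal N_1\mathsf B)^{-1}(\mathcal N_2u+\mathsf n_2).$$
With $p=-K\mathsf Bw$, this gives $w_t=G_2y_0+G_1p_0+\int_0^tQ(y+p)\,ds$.

Set $\mathbf x=(x,w)^\top$ and $\mathbf y=(p,y)^\top$. Then $\mathbf x_0$ is deterministic, and
$$d\mathbf x=\mathbf Q\mathbf y\,dt,\qquad \mathbf y=(0,\eta)^\top-K(\mathbf B_1\hat{\mathbf x}+\mathbf B_2\mathbf x),$$
where
$$\mathbf Q=Q\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad \mathbf B_1=b_1\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathbf B_2=\begin{pmatrix}0&0\\0&b_2\end{pmatrix}.$$

We next remove the unfiltered term $\mathbf B_2\mathbf x$. The equation $\dot P=QP^2-b_2$, $P(T)=0$, has a solution with $0\le P(t)\le\int_t^Tb_2$. Put
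$$\mathbf P=\begin{pmatrix}0&0\\0&P\end{pmatrix},\qquad \lambda(t)=\frac12\exp\Big(-\int_t^TQP\,ds\Big),\qquad L=\begin{pmatrix}1&\lambda-1\\0&\lambda\end{pmatrix}.$$
Then $\dot{\mathbf P}+\mathbf B_2=\mathbf P\mathbf Q\mathbf P$ and $\dot L=L\mathbf Q\mathbf P$. With $\ell=\lambda^{-2}-1\ge3$, define
$$\mathcal Q=L\mathbf QL^\top=Q\lambda^2\begin{pmatrix}-\ell&1\\1&1\end{pmatrix},\qquad \mathcal B=L^{-\top}\mathbf B_1L^{-1}=\frac{b_1}{\lambda^2}\begin{pmatrix}0&\lambda\\ \lambda&2(1-\lambda)\end{pmatrix}. \tag{3.2}$$

Let $U=L\mathbf x$ and $\mathbf w=L^{-\top}(\mathbf y+\mathbf P\mathbf x)$. The product rule shows that $dU=\mathcal Q\mathbf w\,dt$ and that $\mathbf w$ has drift $\mathcal B\hat U$. Also $\mathbf w_T=(0,2\xi)^\top$. Therefore
$$U_t=U_0+\int_0^t(\psi\eta\mathbf 1+\mathcal Q\Xi)\,ds,\qquad \Xi=-K(\mathcal B\hat U),\qquad \bar v_1=\mathbf c\,\hat U, \tag{3.3}$$
where $\mathbf 1=(1,1)^\top$, $\psi=2Q\lambda^2$, and $\mathbf c=-R_1^{-1}B_1\,(1,\lambda^{-1}-1)$. Note that
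$$\psi(t)>0,\qquad \mathbf c(t)\mathbf 1\ne0\qquad(0\le t<T). \tag{3.4}$$

**Theorem 3.1.** *Under* **(L)** *there is a unique equilibrium, and it satisfies (3.3). Every $\varepsilon$-equilibrium satisfies $\|v_1-\bar v_1\|^2\le C\varepsilon$. Conversely, for every $v_1\in\mathcal U_1$, the pair $(v_1,\bar v_2)$ is a $C\|v_1-\bar v_1\|^2$-equilibrium.*

*Proof.* The first assertion was derived above. The follower's excess cost lies between two positive multiples of $\|v_1-\Gamma(v_2)\|^2$. The leader's excess cost is at least $c\|v_2-\bar v_2\|^2$. Since $\Gamma$ is Lipschitz, the other assertions follow. $\square$

### 3.3 An Infinite System of Filters

Put
$$\alpha(t)=\frac{\sinh ht}{h},\qquad \gamma(t)=\frac h{\cosh ht},\qquad V(t)=\alpha(t)\cosh ht,\qquad \rho_0=1-\frac1{\cosh hT}.$$
By the Kalman–Bucy theorem, the innovation $\nu_t=Y_t-h\int_0^t\hat X_s\,ds$ is a Brownian motion that generates $\mathcal G_t$, and $d\hat X=\gamma\alpha\,d\nu$. The scaled error $\tilde X_t=(X_t-\hat X_t)\cosh ht$ satisfies
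$$d\nu=\gamma\tilde X\,dt+dW,\qquad d\tilde X=\cosh(ht)\,d\widetilde W-\sinh(ht)\,dW. \tag{3.5}$$
Thus $\tilde X$ is an $\mathcal F_t$-martingale. The variable $\tilde X_t$ is independent of $\mathcal G_t$, with $\mathbb E\tilde X_t^2=V(t)$ and $\mathbb E[X_t\tilde X_t]=\alpha(t)$.

For a centered Gaussian variable $N$, write $\mathcal E(N)=\exp(N-\frac12\mathbb EN^2)$. The Wick powers are defined by $\mathcal E(sN)=\sum_ks^kN^{\diamond k}/k!$. For $F\in L^2(\mathcal F_t)$ put
$$[F]^k_t=\mathbb E\big[F\tilde X_t^{\diamond k}\,\big|\,\mathcal G_t\big].$$
The conditional Cauchy–Schwarz inequality gives $\|[F]_t^k\|_2^2\le k!\,V(t)^k\|F\|_2^2$. If $N$ is an $\mathcal F_t$-measurable Wiener integral, comparison of generating functions gives
$$[\mathcal E(N)]^k_t=\big(\mathbb E[N\tilde X_t]\big)^k\,\mathcal E\big(\mathbb E[N|\mathcal G_t]\big). \tag{3.6}$$
Finally, expand $\xi$ in Hermite polynomials and define $M^k$ by
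$$\xi=\sum_{n\ge0}\frac{g_n}{n!}X_T^{\diamond n},\qquad \|\xi\|_2^2=\sum_{n\ge0}\frac{g_n^2T^n}{n!},\qquad M^k_t=\sum_{j\ge0}\frac{g_{k+j}}{j!}\hat X_t^{\diamond j}. \tag{3.7}$$
Since $\mathbb E\hat X_t^2\le\mathbb E\hat X_T^2<T$, each map $\xi\mapsto M^k_t$ is bounded in $L^2$, uniformly in $t$.

**Lemma 3.1.** *The following hold for all $k\ge0$.*

*(i) If $F\in L^2(\mathcal F_s)$, then $d[F]^k_t=\gamma[F]_t^{k+1}d\nu_t$ on $[s,T]$.*

*(ii) If $F\in L^2(\mathcal G_T)$ and $F^k_t=V(t)^{-k}\big[\mathbb E[F|\mathcal F_t]\big]^k_t$, then*
$$dF^k=-k\gamma z^{k-1}dt+z^kd\nu\quad\text{on }(0,T],$$
*for $\mathcal G_t$-adapted processes $z^k$ that are square integrable on each $[s,T]$, $s>0$.*

*(iii) $[\eta_t]^k_t=\alpha^kM^k_t$ and $dM^k=\gamma\alpha M^{k+1}d\nu$.*

*Proof.* We check each identity on exponentials, whose linear span is dense.

(i) Let $F=\mathcal E(N)$, with $N$ measurable for $\mathcal F_s$. For $t\ge s$, (3.5) shows that $\mathbb E[N\tilde X_t]$ is constant and that $\frac d{dt}\mathbb E[N\nu_t]=\gamma\,\mathbb E[N\tilde X_s]$. Hence $d\,\mathbb E[N|\mathcal G_t]=\gamma\,\mathbb E[N\tilde X_s]\,d\nu_t$. Now apply Itô's formula to (3.6).

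(ii) Let $F=\mathcal E(\int_0^Tf\,d\nu)$. By (3.5),
$$\mathbb E[F|\mathcal F_t]=\mathcal E\Big(\int_0^tf\,d\nu+\tilde X_t\int_t^Tf\gamma\,ds\Big).$$
So $F^k_t=(\int_t^Tf\gamma\,ds)^k\,\mathcal E(\int_0^tf\,d\nu)$, and the claim holds with $z^k=fF^k$. Along an $L^2$-approximation of a general $F$, each $F^k_t$ converges in $L^2$, uniformly on $[s,T]$. The Itô isometry and induction on $k$ show that the $z^k$ converge too.

(iii) For $\xi=\mathcal E(\theta X_T)$ we have $M^k_t=\theta^k\mathcal E(\theta\hat X_t)$. Use (3.6) and Itô's formula. $\square$

We introduce the following equations for $k\ge0$, with $\Pi_k(T)=0$ and $\varphi_k(T)=0$:
$$\begin{aligned}\dot\Pi_k&=V^k\Pi_k\mathcal Q\Pi_k-k\gamma^2\Pi_{k-1}-\delta_{k0}\mathcal B,\\ \dot\varphi_k&=V^k\Pi_k\mathcal Q\varphi_k-k\gamma^2\alpha\varphi_{k-1}-\alpha^k\psi\,\Pi_k\mathbf 1.\end{aligned} \tag{3.8}$$
Although $\mathcal Q$ and $\mathcal B$ are indefinite, these equations are globally solvable.

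**Lemma 3.2.** *The system (3.8) has a smooth solution on $[0,T]$, and*
$$V^k|\Pi_k|+(\cosh ht)^k|\varphi_k|\le C\rho_0^k,$$
*with $C$ independent of $k$ and $t$.*

*Proof.* Put $\chi(t)=\int_t^T\gamma^2ds$ and
$$\beta(t)=\int_t^T\gamma^2\alpha\,ds=\frac1{\cosh ht}-\frac1{\cosh hT}.$$
Then $\alpha\chi\le\beta$ and $\beta\cosh ht\le\rho_0$. It therefore suffices to prove existence together with $|\Pi_k|\le C\chi^k$ and $|\varphi_k|\le C\beta^k$.

We argue by induction on $k$. Write $\Pi_k=\begin{pmatrix}-\pi_1&\pi_2\\ \pi_2&\pi_3\end{pmatrix}$, let a prime denote $-d/dt$, and put $\varpi=V^kQ\lambda^2\ge0$. By (3.2),
$$\begin{aligned}\pi_1'&=\varpi(\pi_2^2-\ell\pi_1^2-2\pi_1\pi_2)+f_1,\\ \pi_2'&=\varpi(\pi_1\pi_3-\pi_2^2-\ell\pi_1\pi_2-\pi_2\pi_3)+f_2,\\ \pi_3'&=\varpi(\ell\pi_2^2-\pi_3^2-2\pi_2\pi_3)+f_3.\end{aligned}$$
The $f_i$ come from $\mathcal B$ or from $k\gamma^2\Pi_{k-1}$, and they are nonnegative by induction. On the face $\pi_i=0$ of the nonnegative orthant we have $\pi_i'\ge0$. Hence the solution stays in this orthant as long as it exists.

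On the orthant, $\Lambda_k=\ell\pi_1+2\ell\pi_2+\pi_3$ is comparable to $|\Pi_k|$, uniformly in $k$ and $t$. The quadratic terms in $\Lambda_k'$ add up to
$$-\varpi\big[(\ell\pi_1-\pi_3)^2+2(\ell+1)\pi_2(\ell\pi_1+\pi_3)\big]\le0.$$
Consequently $\Lambda_k'\le C\Lambda_k+k\gamma^2\Lambda_{k-1}+C\delta_{k0}$. This excludes blow-up and gives $\Lambda_k\le CTe^{C(T-t)}\chi^k$, with the same $C$ for all $k$.

The equation for $\varphi_k$ is linear, and the bound on $\Pi_k$ gives
$$|\varphi_k(t)|\le\int_t^T\big(C|\varphi_k|+k\gamma^2\alpha|\varphi_{k-1}|+C\beta^k\big)ds.$$
The functions $(e^{C(T-t)}-1)\beta^k$ satisfy the corresponding equalities. By Gronwall's inequality and induction, they dominate $|\varphi_k|$. $\square$

Define
$$D_k=-V^k\mathcal Q\Pi_k,\qquad a_k=\psi\mathbf 1-(\cosh ht)^k\mathcal Q\varphi_k.$$
These smooth functions do not depend on $g$, and
$$|D_k(t)|+|a_k(t)-\psi(t)\mathbf 1|\le C\rho_0^k. \tag{3.9}$$

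**Theorem 3.2.** *Under* **(L)** *we have $\bar v_1=\mathbf c\,U^0$, where $U^k_t=[U_t]^k_t$ is the unique sequence of processes in $L^2_{\mathcal G}$ that satisfies*
$$dU^k=(D_kU^k+\alpha^ka_kM^k)\,dt+\gamma U^{k+1}d\nu,\qquad U^k_0=\delta_{k0}U_0,\qquad k\ge0. \tag{3.10}$$

*Proof.* Let $\Xi^k_t=V^{-k}[\Xi_t]^k_t$. By (3.3), Lemma 3.1(i) and (iii), and the stochastic Fubini theorem,
$$dU^k=(\alpha^k\psi M^k\mathbf 1+V^k\mathcal Q\Xi^k)\,dt+\gamma U^{k+1}d\nu.$$
Next, $\Xi_t=\int_0^t\mathcal BU^0ds+\mathbb E[F|\mathcal F_t]$ with $F=-\int_0^T\mathcal BU^0ds$. Lemma 3.1(ii) gives
$$d\Xi^k=(\delta_{k0}\mathcal BU^0-k\gamma z^{k-1})\,dt+z^kd\nu,\qquad \Xi^k_T=0.$$

We claim that $\Delta^k=\Xi^k+\Pi_kU^k+\varphi_kM^k$ vanishes on $(0,T]$. If $k\ge1$ and $\Delta^{k-1}=0$, comparison of martingale parts yields
$$z^{k-1}=-\gamma\Pi_{k-1}U^k-\gamma\alpha\varphi_{k-1}M^k.$$
In this case, and also for $k=0$, (3.8) shows that the drift of $\Delta^k$ is $V^k\Pi_k\mathcal Q\Delta^k$. Since $\Delta_T^k=0$, uniqueness for linear BSDEs gives $\Delta^k=0$. Substitution gives (3.10).

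For uniqueness, project the difference of two solutions onto the $j$-th Wiener chaos of $\nu$. The stochastic integral contributes only through chaos $j-1$, and not at all for $j=0$. Induction on $j$, for all $k$ at once, shows that every projection vanishes. $\square$

**Remark 3.1.** Suppose instead that the follower sees $W$ alone, or sees everything. Then $\Xi$ is adapted to his filtration, and later observations do not revise his estimate of $\eta_s$. The step $k=0$ above gives the closed equation $d\hat U=(D_0\hat U+a_0\hat\eta)\,dt$. In the first case $\bar v_1$ is deterministic. In the second it is generated by the three variables $(X,U)$, for every $g$. The obstructions below are therefore absent at both extremes of information.

## 4 The Memory of the Follower

This section uses only Theorems 3.1 and 3.2 and properties (3.4) and (3.9). Put $u^k_t=\mathbf c(t)U^k_t$. These are continuous semimartingales, and (3.10) gives
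$$u^0=\bar v_1,\qquad d\langle u^k,Y\rangle_t=\gamma\,u^{k+1}_t\,dt. \tag{4.1}$$
So all the $u^k$ can be recovered from the control and the current observation increments.

### 4.1 Finite-Dimensional Filters

**Theorem 4.1.** *Let* **(L)** *hold. There is an integer $k_0$, independent of $g$, such that every filter for $\bar v_1$ has dimension at least*
$$\#\{n>k_0:\ g_n\ne0\}.$$
*If $g$ is a polynomial of degree $n$, there is a filter of dimension $2n+1$. In particular, $\bar v_1$ has a finite-dimensional filter if and only if $g$ is a.e. equal to a polynomial.*

We use the following theorem of Bouleau and Hirsch [1], in which $\nabla$ is the Malliavin derivative with respect to $\nu$. *If $F_1,\dots,F_m\in\mathbb D^{1,2}$ and $\mathcal A\subset\mathbb R^m$ is a Borel set of Lebesgue measure zero, then $\det(\langle\nabla F_i,\nabla F_j\rangle)=0$ a.s. on $\{(F_1,\dots,F_m)\in\mathcal A\}$.*

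*Proof of Theorem 4.1.* Let $g$ have degree $n$. Then $M^k=0$ for $k>n$, and uniqueness in (3.10) gives $U^k=0$ for $k>n$. Hence $U^n$ is deterministic and smooth, and $(\hat X,U^0,\dots,U^{n-1})$ is a filter.

Now let $g$ be arbitrary, and suppose that $\bar v_1$ has a filter of dimension $d$. By (4.1) and Itô's formula,
$$u^k_t=F_k(t,\zeta_t),\qquad F_0=F,\qquad F_{k+1}=\gamma^{-1}\partial_\zeta F_k\cdot\Sigma.$$
Fix $\tau\in(0,T)$. Any $d+1$ of the variables $u^k_\tau$ then lie a.s. in a smooth image of $\mathbb R^d$, which is a null set in $\mathbb R^{d+1}$. If they belong to $\mathbb D^{1,2}$, their Malliavin derivatives are a.s. linearly dependent. We compute these derivatives as $\tau\downarrow0$.

For $k+j\ge1$, (3.7) and (3.10) show that the $j$-th chaos component of $U^k_t$ is
$$g_{k+j}\int_{0<t_1<\dots<t_j<t}f_{k,j}(t;t_1,\dots,t_j)\,d\nu_{t_1}\cdots d\nu_{t_j}.$$
Here $f_{k,0}(0)=0$, and
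$$\begin{aligned}\partial_tf_{k,j}&=D_kf_{k,j}+\alpha^ka_k\prod_{i=1}^j(\gamma\alpha)(t_i),\\ f_{k,j}\big|_{t=t_j}&=\gamma(t_j)\,f_{k+1,j-1}(t_j;t_1,\dots,t_{j-1})\qquad(j\ge1).\end{aligned} \tag{4.2}$$
We have $|D_k|,|a_k|\le C$ and $\gamma\le h$, and $\alpha$ is increasing. Induction on $j$ therefore gives
$$|f_{k,j}(t;\cdot)|\le(e^{Ct}-1)\,h^j\alpha(t)^{k+j}.$$
Let $\mathcal C_j$ be the projection onto the $j$-th chaos. Since $g_n^2\le\|\xi\|_2^2\,n!\,T^{-n}$, for fixed $k$ and small $\tau$ we obtain
$$\sum_{j\ge2}j\|\mathcal C_ju^k_\tau\|_2^2\le C_k\tau^{2k+2}\sum_{j\ge2}j\,\frac{(k+j)!}{j!}\Big(\frac{h^2\alpha(\tau)^2\tau}T\Big)^j=O(\tau^{2k+8}). \tag{4.3}$$
In particular $u^k_\tau\in\mathbb D^{1,2}$.

For the first chaos, (4.2) gives, uniformly in $0\le r\le\tau$,
$$f_{k,1}(\tau;r)=h\,a_{k+1}(0)\frac{r^{k+2}}{k+2}+h\,a_k(0)\frac{r(\tau^{k+1}-r^{k+1})}{k+1}+o(\tau^{k+2}).$$
Put $\kappa_k=\mathbf c(0)a_k(0)/(k+1)$. Together with (4.3), this yields
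$$\tau^{-k-2}\nabla_{\tau s}u^k_\tau\ \longrightarrow\ h\,g_{k+1}\big[\kappa_ks+(\kappa_{k+1}-\kappa_k)s^{k+2}\big]\quad\text{in }L^2(\Omega\times[0,1]). \tag{4.4}$$

By (3.9), $\kappa_k=\psi(0)\mathbf c(0)\mathbf 1/(k+1)+O(\rho_0^k)$. By (3.4), there is a $k_0$ such that $\kappa_{k+1}\ne\kappa_k$ for all $k\ge k_0$.

Suppose that $d+1$ indices $k\ge k_0$ have $g_{k+1}\ne0$. Their limits in (4.4) are polynomials of distinct degrees. The Gram determinant of the rescaled derivatives thus converges in probability to a positive number. This contradicts their a.s. linear dependence. $\square$

### 4.2 No Observation Can Be Forgotten

**Theorem 4.2.** *Let* **(L)** *hold, and let $\xi=\xi_0e^{\theta X_T}$ with constants $\xi_0,\theta\ne0$. Let $0<\tau<\tau'\le T$. Then the only memory for $\bar v_1$ on $(\tau,\tau')$ is $\mathcal G_\tau$. Moreover, for the continuous version of $\bar v_1$,*
$$\sigma\big(\bar v_1(t),\ Y_t-Y_\tau:\ \tau\le t\le\tau'\big)=\mathcal G_{\tau'}.$$

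Before the proof we describe the filters path by path. By linearity and the symmetry $(W,\widetilde W)\mapsto-(W,\widetilde W)$, we assume in the rest of this section that $\xi=\mathcal E(\theta X_T)$ with $\theta>0$. Put
$$r_t=\theta\alpha(t),\qquad Z_t=\int_0^t\gamma\,d\nu.$$
The process $Z$ generates $\mathcal G_t$, and
$$\hat X_t=\alpha(t)Z_t-\int_0^t\dot\alpha Z\,ds,\qquad \hat\eta_t=\mathcal E(\theta\hat X_t),\qquad \alpha^kM^k_t=r_t^k\hat\eta_t.$$

Let $\mathbb H_R$ be the Hilbert space of sequences of vectors with $\|\mathbf u\|_R^2=\sum_k|\mathbf u_k|^2R^{-2k}<\infty$. The shift $(S\mathbf u)_k=\mathbf u_{k+1}$ is bounded on every $\mathbb H_R$. Set
$$D=\operatorname{diag}(D_k),\qquad \mathbf r_t=(r_t^k\mathbf 1)_{k\ge0},\qquad \mathbf f_t=\big(r_t^k(a_k(t)-\psi(t)\mathbf 1)\big)_{k\ge0}.$$
Estimate (3.9) has two consequences.

* For every $R$, the operator $D(t)$ maps $\mathbb H_R$ into the smaller space $\mathbb H_{\rho_0R}$, with norm bounded in $t$.
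* If $R>r_\sigma$, then on $[0,\sigma]$ the function $\mathbf r$ is bounded in $\mathbb H_R$, and $\mathbf f$ is bounded in $\mathbb H_{\rho_0R}$.

For $R>r_T$, consider the equation
$$d\mathbf U=\big(D\mathbf U+\hat\eta(\psi\mathbf r+\mathbf f)\big)dt+S\mathbf U\,dZ,\qquad \mathbf U_0=(U_0,0,0,\dots).$$
It is a linear equation in $\mathbb H_R$ with bounded operators, so it has a unique solution, with moments of all orders. By Theorem 3.2 this solution is $(U^k)_{k\ge0}$. In particular,
$$\sup_{t\le T}\|U^k_t\|_4\le C^{k+1}. \tag{4.5}$$

As in Doss [3], we eliminate the stochastic integral. With
$$E_{t,s}=\exp\Big((Z_t-Z_s)S-\tfrac12S^2\int_s^t\gamma^2\Big),$$
variation of constants and $S\mathbf U_0=0$ give
$$\mathbf U_t=\mathbf U_0+\int_0^tE_{t,s}\big(D\mathbf U+\hat\eta(\psi\mathbf r+\mathbf f)\big)(s)\,ds. \tag{4.6}$$
This equation makes sense for every continuous path $Z$ starting at zero. From now on we regard $\mathbf U_\tau$ as a function on the space $C_0[0,\tau]$ of such paths. The quantities $E_{t,s}$ and $\hat\eta_s$ are bounded and Lipschitz on bounded sets of paths. By Gronwall's inequality, so is $\mathbf U_\tau$.

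For $s\le\tau$ define
$$m_s=\hat X_s+\alpha(s)(Z_\tau-Z_s)=\int_0^s\dot\alpha(t)(Z_\tau-Z_t)\,dt,\qquad \omega_s=\psi(s)\,\mathcal E(\theta m_s). \tag{4.7}$$
Here $m_s$ is the smoothed estimate $\mathbb E[X_s|\mathcal G_\tau]$, and the variance inside $\mathcal E$ is a fixed number. Since $S\mathbf r_s=r_s\mathbf r_s$, (4.6) becomes
$$\mathbf U_\tau=\mathbf U_0+\int_0^\tau\omega_s\mathbf r_s\,ds+\int_0^\tau E_{\tau,s}(D\mathbf U+\hat\eta\mathbf f)(s)\,ds. \tag{4.8}$$

Thus $U^k_\tau$ is a $k$-th moment of $\omega$ plus a feedback term. The next lemma shows that the feedback term is exponentially smaller in $k$, however strong the feedback is. Fix $\rho\in(\rho_0,1)$. For two paths, $\delta$ denotes the difference between the corresponding values of a quantity.

**Lemma 4.1.** *Let $\mathcal K\subset C_0[0,\tau]$ be bounded, and let $0<\sigma\le\tau$. Consider two paths in $\mathcal K$. If $\sigma<\tau$, assume that $\delta m=0$ on $[\sigma,\tau]$. Then*
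$$\Big|\delta U^k_\tau-\mathbf 1\int_0^\sigma\delta\omega_s\,r_s^k\,ds\Big|\le C(\rho r_\sigma)^k\|\delta Z\|_\infty\qquad(k\ge0),$$
*where $C$ does not depend on $k$ or on the two paths.*

*Proof.* Take $R=\rho r_\sigma/\rho_0>r_\sigma$. On $[0,\sigma]$, equation (4.6) can be solved in $\mathbb H_R$. Solutions in two such spaces agree, by uniqueness in the larger one. Gronwall's inequality gives
$$\|\mathbf U_t\|_R\le C,\qquad \|\delta\mathbf U_t\|_R\le C\|\delta Z\|_\infty\qquad(t\le\sigma).$$

Suppose that $\sigma<\tau$. Differentiating (4.7) shows that the two paths have the same increments on $[\sigma,\tau]$. By (4.7) again, they have the same $\hat X$ there. Hence $E_{t,s}$, $\hat\eta_s$ and $\omega_s$ agree for $\sigma\le s\le t\le\tau$, and
$$\delta\mathbf U_t=E_{t,\sigma}\delta\mathbf U_\sigma+\int_\sigma^tE_{t,s}D(s)\,\delta\mathbf U_s\,ds.$$
This homogeneous equation preserves $\mathbb H_R$. So $\|\delta\mathbf U_t\|_R\le C\|\delta Z\|_\infty$ on all of $[0,\tau]$.

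Now take the difference of the last integrand in (4.8). For $s\le\sigma$, its norm in $\mathbb H_{\rho_0R}$ is at most $C\|\delta Z\|_\infty$, by the two consequences of (3.9). For $s>\sigma$, it equals $E_{\tau,s}D(s)\delta\mathbf U_s$ and obeys the same bound. Since $\rho_0R=\rho r_\sigma$, the $k$-th coordinate of (4.8) gives the assertion. $\square$

We also need the classical theorem on bounded moments (see Mikusiński [14]). We include its short proof.

**Lemma 4.2.** *Let $f$ be continuous on $[0,R]$, and suppose that $|\int_0^Rf(r)r^kdr|\le C(\rho R)^k$ for all $k$. Then $f=0$ on $[\rho R,R]$.*

*Proof.* The expansion at infinity of $\int_0^Rf(r)(z-r)^{-1}dr$ converges for $|z|>\rho R$. This Cauchy transform therefore has no jump across $(\rho R,R)$. The Stieltjes inversion formula gives $f=0$ there. $\square$

*Proof of Theorem 4.2.* We first show that the map $Z\mapsto(u^k_\tau)_{k\ge0}$ is injective on $C_0[0,\tau]$. Suppose that two paths have the same image, and define $\sigma_j$ by $r_{\sigma_j}=\rho^jr_\tau$.

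Apply Lemma 4.1 with $\sigma=\sigma_0=\tau$, and multiply by $\mathbf c(\tau)$. By (3.4),
$$\Big|\int_0^\sigma\delta\omega_s\,r_s^k\,ds\Big|\le C(\rho r_\sigma)^k\qquad(k\ge0).$$
After the change of variable $r=r_s$, Lemma 4.2 gives $\delta\omega=0$ on $[\sigma_1,\tau]$. Hence $\delta m=0$ there. Lemma 4.1 now applies with $\sigma=\sigma_1$, and by induction $\delta m=0$ on every $[\sigma_j,\tau]$. Since $\sigma_j\to0$, (4.7) shows that the two paths are equal.

The map is also continuous. An injective Borel map between Polish spaces sends Borel sets to Borel sets (the Lusin–Souslin theorem, [7, §15.A]). Therefore
$$\sigma(u^k_\tau:k\ge0)=\mathcal G_\tau. \tag{4.9}$$

Let $\mathcal H$ be the $\sigma$-algebra generated by $\bar v_1(t)$ and $Y_t-Y_\tau$ for $t\in[\tau,\tau']$. Quadratic covariations are limits in probability of sums of products of increments. So (4.1) and continuity show, by induction on $k$, that $u^k_t$ is $\mathcal H$-measurable for all $t\in[\tau,\tau']$. With (4.9), this gives $\mathcal H=\mathcal G_{\tau'}$.

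Finally, let $\mathcal M$ be a memory. By continuity of $\bar v_1$,
$$\mathcal G_\tau\subseteq\mathcal H\subseteq\mathcal M\vee\mathcal G_{\tau,\tau'}.$$
By Girsanov's theorem, $Y$ is a Brownian motion under an equivalent probability $\mathbb P^0$. Under $\mathbb P^0$, the $\sigma$-algebras $\mathcal G_{\tau,\tau'}$ and $\mathcal G_\tau$ are independent. Every bounded $\mathcal G_\tau$-measurable $F$ thus satisfies
$$F=\mathbb E^0[F|\mathcal M\vee\mathcal G_{\tau,\tau'}]=\mathbb E^0[F|\mathcal M].$$
Hence $\mathcal M=\mathcal G_\tau$. $\square$

### 4.3 The Number of Bits

**Theorem 4.3.** *Under the assumptions of Theorem 4.2, for each $\tau\in(0,T)$ there are $c,C>0$ such that, for all sufficiently small $\varepsilon>0$,*
$$c\,\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\le b_\tau(\varepsilon)\le C\,\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

This order is familiar from the metric entropy of classes of entire functions (Kolmogorov and Tikhomirov [8]). For the lower bound, we must show that the law of the equilibrium is spread over enough directions.

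*Proof.* Write $\mathsf L=\log(1/\varepsilon)$.

*Step 1: expansion after time $\tau$.* Let $\mathcal I_t=\sigma(\nu_s-\nu_\tau:\tau\le s\le t)$. It is independent of $\mathcal G_\tau$, and the Kalman equation gives
$$\sigma(\hat X_\tau)\vee\mathcal G_{\tau,t}=\sigma(\hat X_\tau)\vee\mathcal I_t.$$
Let $\mathcal T_k(t,s)$ be the transition matrix of $D_k$. Apply variation of constants successively to the first $n$ equations of (3.10). For $t\ge\tau$ this gives
$$\bar v_1(t)=\sum_{j<n}\Phi_j(t)U^j_\tau+\hat\eta_\tau\Psi_n(t)+\mathcal R_n(t). \tag{4.10}$$
Here $\Psi_n(t)$ is $\mathcal I_t$-measurable, $\Phi_0(t)=\mathbf c(t)\mathcal T_0(t,\tau)$, and
$$\begin{aligned}\Phi_j(t)&=\int_{\tau<t_1<\dots<t_j<t}\mathbf c(t)\mathcal T_0(t,t_j)\mathcal T_1(t_j,t_{j-1})\cdots\mathcal T_j(t_1,\tau)\,dZ_{t_1}\cdots dZ_{t_j},\\ \mathcal R_n(t)&=\int_{\tau<t_1<\dots<t_n<t}\mathbf c(t)\mathcal T_0(t,t_n)\cdots\mathcal T_{n-1}(t_2,t_1)U^n_{t_1}\,dZ_{t_1}\cdots dZ_{t_n}.\end{aligned}$$
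Each product of transition matrices is within $e^{C(t-\tau)}-1$ of the identity, whatever its length. The Itô isometry and (4.5) give
$$\|\Phi_j(t)\|_2^2\le C^{j+1}/j!,\qquad \|\mathcal R_n(t)\|_2^2\le C^n/n!.$$

*Step 2: the upper bound.* Let a real random variable have $L^4$ norm at most $a$. Truncate it at $\pm a\sqrt M$ and round it to the midpoints of $M$ equal cells. The resulting $L^2$ error is at most $2a/\sqrt M$.

Apply this with $M=n^n$ to every coordinate of $U^0_\tau,\dots,U^{n-1}_\tau$. Let $v_1=\bar v_1$ before $\tau$. After $\tau$, define $v_1$ by (4.10), with the rounded values and without $\mathcal R_n$. Then $v_1$ keeps $\lceil2n^2\log_2n\rceil$ bits, and (4.5) gives
$$\|v_1-\bar v_1\|^2\le C^nn^{-n}.$$
Take $n=\lceil2\mathsf L/\log\mathsf L\rceil$. By Theorem 3.1, $(v_1,\bar v_2)$ is an $\varepsilon$-equilibrium for small $\varepsilon$. This proves the upper bound.

*Step 3: a good control reveals many moments.* Let $(v_1,v_2)$ be an $\varepsilon$-equilibrium in which $v_1$ keeps $b$ bits, with label $\mu$. For a small fixed $\Delta>0$, put $I_0=1$ and
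$$I_k(t)=\int_{\tau<t_1<\dots<t_k<t}\frac{d\nu_{t_1}}{\gamma(t_1)}\cdots\frac{d\nu_{t_k}}{\gamma(t_k)},\qquad \mathcal L_kv=\frac{(k+1)!}{\Delta^{k+1}}\int_\tau^{\tau+\Delta}\mathbb E[v(t)I_k(t)|\mathcal G_\tau]\,dt.$$
The conditional Cauchy–Schwarz inequality gives $\|\mathcal L_kv\|_2^2\le C^{k+1}(k+1)!\,\|v\|^2$. Since $\mathcal I_T$ is independent of $\mathcal G_\tau$, the variable $\mathcal L_kv_1$ is $\sigma(\hat X_\tau,\mu)$-measurable.

Use (4.10) with $n=k+1$. The conditional Itô isometry eliminates $\mathcal R_{k+1}$ and the terms $j<k$. Hence
$$\mathcal L_k\bar v_1=\mathbf c_kU^k_\tau+\text{const}_k\,\hat\eta_\tau,$$
where $\mathbf c_k$ is an average of the integrand of $\Phi_k$. Thus $|\mathbf c_k-\mathbf c(\tau)|\le C\Delta$, with $C$ independent of $k$ and $\Delta$. Fix $\Delta$ so that $|\mathbf c_k\mathbf 1|\ge\frac12|\mathbf c(\tau)\mathbf 1|$ for all $k$, and define
$$\Theta_k=\frac{\mathbf c_kU^k_\tau}{r_\tau^k\,\mathbf c_k\mathbf 1}.$$
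By Theorem 3.1, there are $\sigma(\hat X_\tau,\mu)$-measurable variables $\tilde\Theta_k$ with
$$\|\Theta_k-\tilde\Theta_k\|_2^2\le C^{k+1}(k+1)!\,\varepsilon. \tag{4.11}$$

Fix a closed ball $\mathcal K\subset C_0[0,\tau]$ with $\mathbb P(Z\in\mathcal K)\ge3/4$, and put $q(s)=\alpha(s)/\alpha(\tau)$. For two paths in $\mathcal K$, Lemma 4.1 gives
$$\Big|\delta\Theta_k-\int_0^\tau\delta\omega_s\,q(s)^k\,ds\Big|\le C\rho^k\|\delta Z\|_\infty. \tag{4.12}$$

*Step 4: these moments determine $n$ Gaussian variables.* Let $n\ge2$. Divide $[\sqrt\rho,1]$ into $n$ equal parts by points $q_0<\dots<q_n$. Fix a smooth nonzero function $\phi\ge0$ supported in $[\frac14,\frac34]$, and set
$$\phi_j(q)=\phi\Big(\frac{q-q_{j-1}}{q_j-q_{j-1}}\Big),\qquad Z^j_s=-\frac{\vartheta_j}{\alpha(\tau)}\phi_j'(q(s)),\qquad 1\le j\le n.$$
Choose $\vartheta_j>0$ so that $\int_0^\tau(\dot Z^j/\gamma)^2ds=1$. Then $cn^{-3/2}\le\vartheta_j\le Cn^{-3/2}$ and $\|Z^j\|_\infty\le C$. By (4.7), adding $Z^j$ to a path adds $\vartheta_j\phi_j(q(s))$ to $m_s$. In particular it does not change $\hat X_\tau=m_\tau$.

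The $Z^j$ have disjoint supports. So the variables $N_j=\int_0^\tau(\dot Z^j/\gamma)\,d\nu$ are independent standard normals, and $\mathbb E[Z_sN_j]=Z^j_s$. The vector $N=(N_j)$ is therefore independent of
$$Z^\perp=Z-\sum_jN_jZ^j.$$
Moreover, $\hat X_\tau$ is a function of $Z^\perp$.

Consider two paths in $\mathcal K$ with the same $Z^\perp$. Then $\|\delta Z\|_\infty\le C|\delta N|_\infty$. By the mean value theorem and (3.4),
$$\delta\omega_s=\tilde\omega_s\sum_j\vartheta_j\,\delta N_j\,\phi_j(q(s)),\qquad \tilde\omega_s\ge c.$$

Choose a polynomial $p(q)=\sum_{i<n}p_iq^i$ such that $\delta N_j\,p\ge0$ on each $(q_{j-1},q_j)$. We may take $p$ to be plus or minus a product of distinct factors $q-q_i$ with $1\le i<n$. Then $\sum_i|p_i|\le2^n$. Every factor has modulus at most one on $[0,1]$, so on the support of $\phi_j$,
$$|p(q)|\ge\prod_{i=1}^{n-1}|q-q_i|\ge(j-1)!\,(n-j)!\Big(\frac{1-\sqrt\rho}{4n}\Big)^{n-1}\ge c^n.$$

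The function $\delta\omega_s\,p(q(s))$ is nonnegative, and $q\ge\sqrt\rho$ on its support. Keep only the part of its integral where $|\delta N_j|$ is largest. For every integer $k\ge0$, (4.12) gives
$$\sum_{i<n}p_i\,\delta\Theta_{k+i}\ge\big(c^n\rho^{k/2}-C2^n\rho^k\big)|\delta N|_\infty,$$
with $c,C$ independent of $n$ and $k$. Take $k=n_0n$, where $n_0$ is a fixed integer so large that the second term is at most half of the first for all $n$. For the vector $\Theta=(\Theta_{n_0n+i})_{0\le i<n}$, we obtain
$$|\delta\Theta|_\infty\ge c_1^n|\delta N|_\infty \tag{4.13}$$
with a constant $c_1>0$.

*Step 5: counting.* Put $\epsilon_0=\frac12c_1^n2^{-(b+2)/n}$, and condition on $Z^\perp$. The vector $\tilde\Theta=(\tilde\Theta_{n_0n+i})_{0\le i<n}$ then has at most $2^b$ possible values.

For each such value, consider the set of $N\in\mathbb R^n$ for which $Z\in\mathcal K$ and $\Theta$ is within $\epsilon_0$ of that value. By (4.13), this set lies in a cube of side $2^{-(b+2)/n}$. Its Gaussian measure is at most $2^{-b-2}$. Consequently,
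$$\mathbb P\big(|\Theta-\tilde\Theta|_\infty>\epsilon_0\big)\ge\tfrac34-\tfrac14=\tfrac12.$$

Summing (4.11) over the $n$ coordinates gives $\epsilon_0^2/2\le\varepsilon\,e^{Cn\log n}$. Therefore
$$\mathsf L\le C_1n\log n+2b/n\qquad\text{for all }n\ge2.$$
For small $\varepsilon$, take $n=\lfloor\mathsf L/(2C_1\log\mathsf L)\rfloor$. Then $b\ge n\mathsf L/4$, which is the lower bound. $\square$

**Remark 4.1.** For a polynomial $g$ only finitely many $U^k_\tau$ are nonzero. Rounding them as in Step 2 gives $b_\tau(\varepsilon)=O(\log(1/\varepsilon))$. Polynomial and lognormal terminal values are thus separated for approximate equilibria as well.

## 5 Application to Pension Fund Management and to Deterministic Data

Consider the following variant of the pension fund model of [21, Section 5]. The interest rate $r$ and the volatility $\tilde\sigma>0$ of the second stock are constant. Unlike in [21], both stocks have zero risk premium. The reserve $y$, funded by the contributions $v_1,v_2$, satisfies (2.1) with $A=-r$ and $B_1=B_2=-1$. Besides the discounted quadratic cost of his contributions and the cost of the initial reserve, each member bears a running cost $\frac12Q_iy^2$ with $Q_i>0$.

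Let the liability be one share of the second stock:
$$\xi=S_2(T)=S_2(0)\exp\big((r-\tfrac12\tilde\sigma^2)T+\tilde\sigma X_T\big).$$
The follower sees the log-price in white noise, namely $\int_0^t\log S_2(s)\,ds+(\tilde\sigma/h)W_t$. This process generates $\mathcal G_t$, so Theorems 4.1–4.3 apply. The single number $\hat X_t$ determines the follower's conditional law of the liability. His equilibrium contributions nevertheless require every observation he has made.

The LQ class of [21] also allows the generator to depend on $\tilde z$. In that class the obstruction appears even without a random terminal value. Consider the two-dimensional game
$$\begin{aligned}-dy_1&=(v_1+v_2)\,dt-z_1\,dW-\tilde z_1\,d\widetilde W,&y_1(T)&=0,\\ -dy_2&=(\tilde z_2-v_2)\,dt-z_2\,dW-\tilde z_2\,d\widetilde W,&y_2(T)&=1,\end{aligned} \tag{5.1}$$
with costs
$$J_1=\frac12\mathbb E\int_0^T(y_1^2+v_1^2)\,dt,\qquad J_2=\frac12\mathbb E\Big[\int_0^Tv_2^2\,dt+y_2(0)^2\Big]. \tag{5.2}$$
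Its coefficients are constant and satisfy assumptions (L1)–(L3) of [21].

**Theorem 5.1.** *For all $h,T>0$, the game (5.1)–(5.2), with the information structure of Section 2, has a unique equilibrium. The control $\bar v_1$ has no finite-dimensional filter, and the conclusions of Theorems 4.2 and 4.3 hold.*

*Proof.* Let $\eta_t=\mathcal E(X_t)$. Itô's formula for $\eta y_2$ gives
$$y_2(0)=1-\mathbb E\int_0^T\eta v_2\,dt.$$
Since $\|\eta\|^2=e^T-1$, the leader's unique optimal control is $\bar v_2=e^{-T}\eta$.

As in Section 3.1, the follower's unique response is $\bar v_1=-\hat U$, where
$$U_t=\int_0^ty_1\,ds,\qquad y_1(t)=e^{-T}(T-t)\eta_t-(K\hat U)_t.$$
This is (3.3) with a scalar $U$ and
$$\mathbf 1=\mathcal Q=\mathcal B=1,\qquad \mathbf c=-1,\qquad \psi(t)=e^{-T}(T-t),\qquad g(x)=e^{x-T/2}.$$
Property (3.4) holds, and the estimates of Theorem 3.1 follow by the same convexity argument.

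The Riccati equations in (3.8) are now scalar. Their solutions are nonnegative and satisfy $-\dot\Pi_k\le k\gamma^2\Pi_{k-1}+\delta_{k0}$. Hence they exist on $[0,T]$, with $0\le\Pi_k\le T\chi^k$. The bound on $\varphi_k$, estimate (3.9) and Theorem 3.2 follow as before. Section 4 uses nothing else. Here $g_n=1$ for all $n$, so Theorem 4.1 excludes every finite dimension. $\square$

## 6 Concluding Remarks

We have shown that nested, linear Gaussian information does not guarantee a finite-dimensional state estimate feedback in an LQ Stackelberg game of BSDEs. In the game (5.1)–(5.2), the follower's control is deterministic for $h=0$, while for every $h>0$ it requires his entire observation history. A general extension of [21] to noisy observations must therefore use an infinite-dimensional state, as (3.10) does, or be approximate.

Three questions are not settled here. We do not know which nonpolynomial $g$, other than exponentials, satisfy the conclusion of Theorem 4.2. We have not treated the scalar game with nonzero risk premia, where the generator depends on $z$ and $\tilde z$. Finally, the upper bound of Theorem 4.3 concerns compression at a single time, and the optimal order for a follower who must compress repeatedly remains open.
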